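# Score-based Inverse Reinforcement Learning when Users Score Their Own Trajectories

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score-based Inverse Reinforcement Learning (SBIRL) learns a reward by regressing global scores on discounted sums of features. In practice, the score often comes from the user who produced the trajectory. If leniency is correlated with behaviour, the regression is biased, and one score per user seems too little to correct it. We show that the discount makes a correction possible. Subtracting the features of a reshuffled copy of each trajectory removes the bias exactly, whatever the users' Markov dynamics and rating offsets. The resulting design matrix is, generically, all the information the scores contain, and it vanishes without discounting. Our main result computes this information for mixing users. It undergoes a phase transition when the product of trajectory length and effective horizon, both measured in mixing times, crosses the number of states. Above the threshold, a universal and explicit fraction of the within-user information survives, even if almost no state is visited twice. Below it, almost everything can be lost.

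**Keywords**

Inverse Reinforcement Learning, Trajectory Feedback, Confounding, Markov Exchangeability, Birthday Problem

## 1. INTRODUCTION

Rewards are hard to write down for systems that interact with people, whereas overall ratings of past interactions are easy to collect. The SBIRL algorithm studied by El Asri, Piot, Geist, Laroche and Pietquin [8] turns such ratings into a reward by least squares. Its guarantees allow arbitrary logs, provided that the scoring error is centred given the trajectory. Recent analyses of learning from trajectory returns make the same assumption [12, 17].

In the dialogue corpus used in [8], however, the ratings come from the users themselves. A user whose speech is often misrecognised visits different states from other users, and may also be more forgiving. The regression then credits those states with the user's leniency. This paper asks: *can the reward be learnt when every user has their own unknown dynamics and rating offset, and gives a single score?*

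We show that it can. The transition counts of a trajectory say something about the user. Given these counts, the order of the transitions says nothing more, yet a discounted score depends on that order. The difficulty is to know how much information the order carries. With $N$ states there are $N^2$ counts, and they often determine the trajectory entirely. Our main theorem concerns trajectories of length $T$, an effective horizon $\Gamma$ and a mixing time $\tau\ll\Gamma$. As soon as $T\Gamma\gg N\tau^2$, the fraction of the within-user information that survives is asymptotically

$$1-\frac{(1+\gamma)(1-\gamma^T)}{T(1-\gamma)(1+\gamma^T)},$$

for all such chains and all features. This is the same loss as from merely centring the weights $\gamma^t$. We also prove that the threshold cannot be improved.

Among reinforcement learning methods, the closest is that of Kausik et al. [14], who handle a confounder that is constant along each trajectory by clustering. They require finitely many well-separated kinds of users and trajectories whose length grows with the sample size, and their rewards are not confounded. Our estimator is consistent for the identifiable part of the reward at a fixed length, with a continuum of users, and with neither separation nor mixing.

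The principle of conditioning on a sufficient statistic is not ours. Arkhangelsky and Imbens [1] use it for panel data with one outcome per period, and their statistics include the transition counts of a binary treatment. Borusyak and Hull [3] recentre regressors with simulated assignments. Grünewälder and Obermayer [10] condition returns on transition counts to estimate values. Work on DNA sequencing [2, 7] locates the birthday threshold at which counts stop determining a random sequence uniquely. To our knowledge, none of these works determines how much of a discounted sum the counts leave undetermined. That calculation, with the matching impossibility results, is our contribution.

## 2. FORMAL DESCRIPTION

The state space $\mathcal S$ has $N$ elements. Rewards have the form $r_\theta=\theta^\top\phi$ with $\phi:\mathcal S\to\mathbb R^d$, and $\gamma\in(0,1)$ is known. For a trajectory $h=(s_0,\dots,s_T)$, put

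$$\mu(h)=\sum_{t=0}^T\gamma^t\phi(s_t).$$

A *user* $u$ has an initial distribution $\alpha_u$, a transition kernel $P_u$, a length $T_u\ge1$ and a square-integrable offset $c(u)$. The kernel combines the user's reactions with whichever stationary policy was deployed. Random lengths, such as the geometric ones of [8], are part of $u$. The law of the random user $U$ is called the *population*.

**Assumption 1.** Given $U=u$, the trajectory $H=(S_0,\dots,S_{T_u})$ is a Markov chain with parameters $(\alpha_u,P_u)$. Its score is

$$V=\theta_*^\top\mu(H)+c(U)+\eta,\qquad \mathbb E[\eta\mid U,H]=0.$$

The data are $n$ independent copies $(h_i,v_i)$ of $(H,V)$. Users are not observed. With $A=\mathbb E[\mu(H)\mu(H)^\top]$ invertible, SBIRL converges to $\theta_*+A^{-1}\mathbb E[\mu(H)c(U)]$.

The *type* $\mathsf t(h)$ consists of $s_0$ and the number of occurrences of each transition $(s,s')$. It determines the length and the final state. Every user gives equal probabilities to trajectories of the same type. Hence, given $U$ and $\mathsf t(H)$, the trajectory is uniform among those of its type [6]. A *shuffle* $\tilde h$ of $h$ is a fresh draw from this uniform law. It is a random Eulerian trail, which can be sampled in polynomial time [13].

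The algorithm shuffles each trajectory once and solves

$$\theta_n\in\operatorname*{argmin}_{\theta}\sum_{i=1}^n(v_i-\theta^\top x_i)^2,\qquad x_i=\frac{\mu(h_i)-\mu(\tilde h_i)}2. \tag{1}$$

The shuffles are never scored.

## 3. ANALYSIS

The role played by $A$ in [8] now falls to

$$B=\mathbb E\big[\operatorname{Cov}(\mu(H)\mid\mathsf t(H))\big].$$

We write $B^+$ for its pseudo-inverse and $\|x\|_B^2=x^\top Bx$. Section 3.1 shows, by largely classical arguments, that $B$ governs the problem. Sections 3.2 and 3.3 determine its size.

### 3.1 What the scores determine

**Proposition 1 (Removal of the offsets).** *Let $X=(\mu(H)-\mu(\tilde H))/2$ and let $\varepsilon$ be an independent uniform sign. Then*

$$\mathbb E[\varepsilon V\mid\varepsilon X]=\theta_*^\top\varepsilon X,\qquad \mathbb E[XX^\top]=B/2.$$

PROOF. See Appendix A. □

Multiplying $(x_i,v_i)$ by a sign does not change (1), so (1) is a well-specified regression. To state the consequence for control, fix any target Markov decision process on $\mathcal S$ with an initial distribution. Let $\mu_\pi$ be the expected discounted feature sum of a policy $\pi$. Let $C_B\in[0,\infty]$ be the least constant such that $x^\top(\mu_\pi-\mu_{\pi'})\le C_B\|x\|_B$ for all $x,\pi,\pi'$.

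**Corollary 1.** *Suppose that $|V|\le R$ and $X^\top B^+X\le\rho$ almost surely, and that $n\ge16\rho\ln(2d/\delta)$. With probability at least $1-\delta$,*

$$\|\theta_n-\theta_*\|_B^2\le\frac{4R^2\,(2d+3\ln(2/\delta))}{n}.$$

*If $C_B$ is finite, a policy that is optimal for $r_{\theta_n}$ loses at most $C_B\|\theta_n-\theta_*\|_B$ in true value.*

PROOF. See Appendix A. □

The converse requires some variety among users.

**Assumption 2.** The lengths are bounded. Given each length of positive probability, the law of $(\alpha_U,P_U)$ has a nonzero absolutely continuous part.

Any population with bounded lengths satisfies this after an arbitrarily small fraction of users is added.

**Theorem 1 (Exact information).** *Fix a population satisfying Assumption 2. Consider all score models satisfying Assumption 1 with $\mathbb E[(c(U)+\eta)^2\mid H]\le\sigma^2$, where $\sigma>0$. Let $a\in\mathbb R^d$.*

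*(i) The law of $(H,V)$ determines $a^\top\theta_*$ if and only if $a$ lies in the range of $B$.*

*(ii) For such an $a$, the minimax mean squared error for $a^\top\theta_*$ is at least $(1-o(1))\,\sigma^2a^\top B^+a/n$.*

*(iii) Suppose that $B$ is invertible. Let $z_i$ be $\mu(h_i)$ minus the average of $\mu$ over $m$ shuffles of $h_i$, and let $\hat\theta=(\sum_iz_i\mu(h_i)^\top)^{-1}\sum_iz_iv_i$. Then $\sqrt n(\hat\theta-\theta_*)$ converges to a centred normal law with covariance at most $(1+1/m)\sigma^2B^{-1}$. This part does not use Assumption 2.*

PROOF. See Appendix B. □

The proof also applies to $\gamma=1$. In that case $\mu$ is a function of the type, so $B=0$ and no nonzero linear functional of $\theta_*$ is identifiable.

### 3.2 How much information survives

We have $B=\mathbb E[B_U]$, where $B_u$ is the same matrix for the single user $u$. It is therefore enough to study one user, with parameters $\alpha,P,T$.

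As a benchmark, we take the variability of the return within this user. For a given $\theta$, let $v=(I-\gamma P)^{-1}r_\theta$ and $D_t=v(S_t)-Pv(S_{t-1})$. Telescoping gives

$$\theta^\top\mu(H)=v(S_0)+M-\gamma^{T+1}Pv(S_T),\qquad M=\sum_{t=1}^T\gamma^tD_t. \tag{2}$$

Define $\Sigma_u$ by $\theta^\top\Sigma_u\theta=\mathbb E_u[M^2]$. The type determines both end states, so

$$B_u\preceq\mathbb E_u[\operatorname{Cov}_u(\mu(H)\mid S_0,S_T)]\preceq\Sigma_u.$$

The middle matrix is available to a learner who can compare many scored trajectories of the same user with the same end states. As $T\to\infty$, the matrix $\Sigma_u$ tends to the average covariance of $\mu(H)$ given $S_0$. A vector in its kernel satisfies $r_\theta(S_{t-1})=v(S_{t-1})-\gamma v(S_t)$ almost surely, so it is a potential-based shaping [15] along this user's trajectories.

Our first bound holds for every discount and every initial distribution.

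**Theorem 2 (Long trajectories).** *Suppose that $P$ is irreducible, with all expected hitting times at most $\Delta$. For every integer $m\ge1$,*

$$T\ge m\left(3\Delta+1+\frac{\ln(m+1)}{2(1-\gamma)}\right)\quad\Longrightarrow\quad B_u\succeq\Big(1-\frac{12}m\Big)\Sigma_u.$$

PROOF. See Appendix C. □

The late part of a trajectory has almost no weight in the score, but it serves as a control group for the early part. Theorem 2 needs the trajectory to return to its start many times. Much less is required when the chain mixes.

**Assumption 3.** There are a stationary distribution $\nu$, an integer $\tau\ge1$ and a number $\kappa\ge1$ such that $P^\tau(s,\cdot)\ge\nu/2$ for all $s$, and $\alpha\le\kappa\nu$.

Define

$$\Gamma=\sum_{t=1}^T\gamma^{2t},\qquad \Lambda=\frac{T\Gamma}{N\tau^2},\qquad \psi=1-\frac{\big(\sum_{t=1}^T\gamma^t\big)^2}{T\Gamma}.$$

Summing the geometric series shows that $\psi$ is the fraction displayed in the introduction.

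**Theorem 3 (Above the threshold).** *There is an absolute constant $C$ such that, under Assumption 3 and for all features $\phi$,*

$$(\psi-C\kappa\omega)\,\Sigma_u\preceq B_u\preceq(\psi+C\kappa\omega)\,\Sigma_u,\qquad \omega=\max\big\{(\tau/\Gamma)^{1/3},\ \Lambda^{-1/4}\big\}.$$

PROOF. See Appendix D. □

For example, let $\tau$ and $\kappa$ be bounded, let $T(1-\gamma)\to x\in(0,\infty)$, and let $T/\sqrt N\to\infty$. The surviving fraction then tends to

$$1-\frac2x\tanh\frac x2.$$

This covers the range $\sqrt N\ll T\ll N$, in which a trajectory sees a vanishing fraction of the states. The bound is multiplicative in every direction, so it also applies to rewards carried by rare states.

The algorithm does not use $\tau$, $\kappa$ or $\nu$. Users who violate Assumption 3 cause no bias, and still contribute $B_u\succeq0$. For a fixed initial state and $\nu>0$, the theorem applies with $\kappa=2$ to the part of the trajectory after time $t_0=\tau\lceil\log_2(1/\min\nu)\rceil$. Conditioning on the first $t_0$ steps shows that $B_u$ is at least $\gamma^{2t_0}$ times the matrix of that part.

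### 3.3 The threshold is sharp

Let $N$ be even and $d=1$, with $\phi=1$ on half of the states and $\phi=-1$ on the others. The *lazy user* starts uniformly. At each step it redraws its state uniformly with probability $1/\tau$, and otherwise stays where it is. It satisfies Assumption 3 with $\kappa=1$.

**Theorem 4 (Below the threshold).** *Consider the lazy user, with $\Gamma\ge\tau$ and $\Lambda\le10^{-3}$. Put $p=9\Lambda\ln(1/\Lambda)$ and $A=\mathbb E_u[\mu(H)^2]$.*

*(i) We have $B_u\le20p\,\Sigma_u$.*

*(ii) Let $\tau=1$ and $0<\epsilon\le(2\sum_{t=0}^T\gamma^t)^{-1}$. There are two instances of Assumption 1 with scores in $\{-1,1\}$. The first has only the lazy user, with $c=0$ and $\theta_*=\epsilon$. The second has $|c|\le1$ and $\theta_*=0$. Any test between them with both error probabilities below $1/4$ needs*

$$n\ge\frac{1}{100\,p\ln(1/p)}\cdot\frac1{\epsilon^2A}.$$

PROOF. See Appendix E. □

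If offsets are known to be absent, the statistic $\sum_i\mu(h_i)v_i$ separates $\theta_*=\epsilon$ from $\theta_*=0$ with $O(1/(\epsilon^2A))$ scores. Part (ii) thus shows that ruling out confounding costs a factor of at least about $1/\Lambda$, up to logarithms. This holds for every algorithm and at finite sample sizes, even when the actual data are not confounded.

## 4. EXAMPLES

### 4.1 Two states

Take $\mathcal S=\{+1,-1\}$, $\phi(s)=s$, $\gamma=1/2$, $T=3$ and $S_0=+1$. Half of the users move to $+1$ with probability $3/4$ and have offset $-c_0$. The others do so with probability $1/4$ and have offset $c_0$.

Then $A=23/16$ and $\mathbb E[\mu(H)c(U)]=-7c_0/16$. SBIRL converges to $\theta_*-7c_0/23$, which can have the wrong sign. The only distinct trajectories sharing a type are $(+,+,-,+)$ and $(+,-,+,+)$. They are produced by the same mixture of users, so their mean scores differ by exactly $\theta_*/2$. Estimator (1) uses this comparison alone, and $B=3/256$.

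### 4.2 Garnets and dialogues

The Garnet experiments of [8] have $N=100$, $\gamma=0.9$ and a mean length of about $100$. At $T=100$ we get $\psi\approx0.81$ and $T\Gamma/N\approx4.3$. These sizes are near the threshold, so Theorem 3 gives no numerical guarantee for them. We have not run simulations.

The dialogue experiment shows a limit of the approach. If the state records the exact turn number, no state repeats and $B=0$. Shuffling needs states that can recur, with dynamics that stay constant during the interaction.

## 5. CONCLUSION

One self-assigned score per user is enough to separate a reward from the users' leniency, provided that scores are discounted and trajectories intersect themselves. For mixing users, the required amount of self-intersection is $T\Gamma\gg N\tau^2$. Beyond that point, conditioning on all transition counts costs asymptotically no more than centring the discount weights.

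The results rely on a known discount, additive offsets and time-homogeneous Markov users. We have not determined the surviving fraction when $\Lambda$ is of order one, and the exponents in $\omega$ are probably not optimal.

## APPENDIX

Throughout, $\Pi$ is conditional expectation given the type. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $|\cdot|$ for the Euclidean norm of a vector. For one user, (2) gives

$$\theta^\top B_u\theta=\|M-\Pi M\|^2=\|M\|^2-\|\Pi M\|^2. \tag{3}$$

### A. REMOVAL OF THE OFFSETS

*Proof of Proposition 1.* Given $U$ and the type, $H$ and $\tilde H$ are independent and identically distributed. This gives $\mathbb E[XX^\top]=B/2$. Moreover,

$$V-\theta_*^\top X=\Big[\theta_*^\top\frac{\mu(H)+\mu(\tilde H)}2+c(U)\Big]+\eta.$$

Exchanging $H$ and $\tilde H$ leaves the bracket unchanged and reverses the sign of $X$. Also, $\eta$ is centred given $(U,H,\tilde H)$. Hence $V-\theta_*^\top X$ is orthogonal to every bounded odd function of $X$. For any bounded $f$,

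$$\mathbb E[\varepsilon(V-\theta_*^\top X)f(\varepsilon X)]=\mathbb E\Big[(V-\theta_*^\top X)\frac{f(X)-f(-X)}2\Big]=0.\qquad\square$$

*Proof of Corollary 1.* We use two published inequalities.

- If $Z_1,\dots,Z_n$ are i.i.d. in dimension at most $d$, with $\mathbb E[ZZ^\top]=I$ and $|Z|^2\le L$, then $\frac1n\sum_i Z_iZ_i^\top\succeq I/2$ except with probability $de^{-n/(8L)}$ [18].
- The orthogonal projection of a vector of independent centred $R$-subgaussian variables onto a subspace of dimension at most $d$ has squared norm at most $R^2(d+2\sqrt{dt}+2t)\le R^2(2d+3t)$, except with probability $e^{-t}$ [11].

Apply the first on the range of $B$, with $Z=\sqrt2(B^+)^{1/2}X$ and $L=2\rho$. It gives $\frac1n\sum_i x_ix_i^\top\succeq B/4$ except with probability $\delta/2$.

Now attach independent signs to the data. By Proposition 1, the errors are independent and centred given the signed regressors. Each lies in an interval of length $2R$, so it is $R$-subgaussian. The quantity $\sum_i(x_i^\top(\theta_n-\theta_*))^2$ is the squared norm of their projection on the column space of the design. The second inequality, with $t=\ln(2/\delta)$, gives the first claim.

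Finally, let $\pi_*$ and $\pi_n$ be optimal for $\theta_*$ and $\theta_n$. Then $\theta_*^\top(\mu_{\pi_*}-\mu_{\pi_n})\le(\theta_*-\theta_n)^\top(\mu_{\pi_*}-\mu_{\pi_n})\le C_B\|\theta_n-\theta_*\|_B$. □

### B. EXACT INFORMATION

**Upper bounds.** Proposition 1 gives $B\theta_*=2\mathbb E[XV]$, which proves the "if" part of (i).

For (iii), let $Z$ be the random version of $z_i$ and put $\zeta=c(U)+\eta$. Given $U$ and the type, $H$ and its shuffles are i.i.d. Therefore

$$\mathbb E[Z\zeta]=0,\qquad \mathbb E[Z\mu(H)^\top]=B,\qquad \mathbb E[ZZ^\top]=(1+1/m)B.$$

The shuffles are independent of $\zeta$ given $H$, so $\mathbb E[\zeta^2ZZ^\top]\preceq\sigma^2(1+1/m)B$. The law of large numbers and the central limit theorem give (iii).

**Offsets can imitate any function of the type.** Let $L_{\mathsf t}(u)$ be the probability that user $u$ gives to one trajectory of type $\mathsf t$. We claim that these finitely many functions, over all types whose length has positive probability, are linearly independent in $L^2$ of the population. This is the completeness of transition counts, which goes back to [5]. We include a proof.

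Suppose that $\sum_{\mathsf t}\beta_{\mathsf t}L_{\mathsf t}=0$ almost surely, and fix a length $T$. By Assumption 2, the corresponding polynomial in $(\alpha,P)$ vanishes on a set of positive measure. It therefore vanishes whenever $\alpha$ and the rows of $P$ sum to one, regardless of signs. Take $\alpha$ concentrated at a state $s_0$.

For a real matrix $Q$, let $f_s(Q)$ be the sum of $\beta_{\mathsf t}\prod_{x,x'}Q(x,x')^{n_{xx'}(\mathsf t)}$ over the types of length $T$ from $s_0$ to $s$, where the $n_{xx'}$ are the transition counts. On a nonempty open set, $Q$ has $N$ distinct nonzero real eigenvalues, with eigenvectors having no zero entry. For each eigenpair $(\lambda,y)$, the matrix

$$P(x,x')=\frac{Q(x,x')\,y(x')}{\lambda\, y(x)}$$

has unit row sums. Substituting it and telescoping gives $\sum_sf_s(Q)y(s)=0$. The eigenvectors form a basis, so each $f_s$ vanishes on an open set. All its coefficients are therefore zero, which proves the claim.

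The Gram matrix of the $L_{\mathsf t}$ is thus invertible. Writing $\bar\mu=\Pi\mu(H)$, we can solve for a bounded vector function $g$, with coordinates in their span, such that $\mathbb E[g(U)\mid H]=\bar\mu$.

**Lower bounds.** Fix $0<\sigma_0<\sigma$ and let $\varphi$ be the $\mathcal N(0,\sigma_0^2)$ density. For small $x\in\mathbb R^d$, set

$$\theta_*=x,\qquad c=-x^\top g,\qquad V=x^\top(\mu(H)-\bar\mu)+W,$$

where $W$ has, given $(U,H)$, the density

$$\varphi(w)\left(1+\operatorname{sign}(w)\,\frac{x^\top(\bar\mu-g(U))}{\sigma_0\sqrt{2/\pi}}\right).$$

Then $\mathbb E[V\mid U,H]=x^\top\mu(H)+c(U)$, as Assumption 1 requires. Given $H$ alone, $W$ is exactly $\mathcal N(0,\sigma_0^2)$. In particular, $\mathbb E[(c(U)+\eta)^2\mid H]=\sigma_0^2+(x^\top\bar\mu)^2\le\sigma^2$ for small $x$.

The data thus follow a Gaussian regression on $\mu(H)-\bar\mu$, the usual least favourable family for a partially linear model [4]. Its Fisher information is $B/\sigma_0^2$. All small $x\in\ker B$ give the same law, which completes (i).

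For (ii), let $a\ne0$, put $b=a^\top B^+a$, and take $x=tB^+a$ with $t$ in a small interval. For a prior on this interval that vanishes at its ends and has finite Fisher information $I_0$, the van Trees inequality [9] bounds the Bayes risk for $a^\top x$ below by $b^2/(nb/\sigma_0^2+I_0)$. Let $n\to\infty$, then $\sigma_0\uparrow\sigma$. □

### C. LONG TRAJECTORIES

Condition on $S_0=s_0$ and continue the chain beyond $T$. Write $M_k=\sum_{t=1}^k\gamma^tD_t$ and $a(s)=\mathbb E_s[M_\infty^2]$. The strong Markov property at the hitting time of $s$, followed by Jensen's inequality, gives $a(s_0)\ge\gamma^{2\Delta}a(s)$. With $\ell=\lceil\Delta+\frac{\ln(m+1)}{2(1-\gamma)}\rceil$,

$$\|M_\infty-M_\ell\|^2\le\gamma^{2(\ell-\Delta)}a(s_0)\le\frac{\|M_\infty\|^2}{m+1}.$$

By orthogonality of martingale increments, $\|M-M_\ell\|^2\le\|M_\ell\|^2/m$.

Cut the chain into pieces. Each piece starts at $s_0$, runs for $\ell$ steps, and then continues until the chain is at $s_0$. The pieces are i.i.d. Let $Z_j$ be $M_\ell$ computed on the $j$th piece, and let $E$ be the event that $m$ pieces are completed by time $T$.

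Exchanging two of the first $m$ pieces preserves the law and the event $E$. On $E$ it also preserves the type. Hence

$$\|\Pi(M_\ell1_E)\|=\Big\|\Pi\Big(1_E\,\frac1m\sum_{j=1}^mZ_j\Big)\Big\|\le\frac{\|M_\ell\|}{\sqrt m}.$$

Any hitting time $R$ satisfies $\mathbb ER^2\le2\sum_{t\ge0}\mathbb E[(R-t)1_{R>t}]\le2\Delta^2$. Given $S_0,\dots,S_\ell$, the $m$ waiting times that end the pieces are independent, with means at most $\Delta$ and variances at most $2\Delta^2$. Since $T\ge m(\ell+2\Delta)$, Chebyshev's inequality gives $\mathbb P(E^c\mid S_0,\dots,S_\ell)\le2/m$. Thus $\|M_\ell1_{E^c}\|^2\le2\|M_\ell\|^2/m$.

Adding the three terms gives $\|\Pi M\|^2\le(2+\sqrt2)^2\|M_\ell\|^2/m\le12\|M\|^2/m$. Average over $s_0$ and use (3). □

### D. ABOVE THE THRESHOLD

Two interlaced pairs of repeated states allow two stretches of a trajectory to be exchanged without changing its type. This is Ukkonen's transposition [19]. We choose exchanges that are close to cyclic rotations of time, so that averaging over them flattens the discount weights.

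Below, $C$ denotes absolute constants. Since $0\preceq B_u\preceq\Sigma_u$ and $0\le\psi\le1$, we may assume that $\omega\le1/100$. States with $\nu(s)=0$ are never visited and are discarded. Fix $\theta$.

**Step 1: centring the weights.** For a deterministic $a\in\mathbb R^T$, write $M(a)=\sum_ta_tD_t$. Let $\varsigma^2$ be the value of $\mathbb E[D_1^2]$ when $S_0\sim\nu$. Since $\alpha P^t\le\kappa\nu$,

$$\|M(a)\|^2\le\kappa\varsigma^2|a|^2. \tag{4}$$

Write $P^\tau(s,\cdot)=\frac12\nu+\frac12R(s,\cdot)$, where the kernel $R$ preserves $\nu$. Then $\alpha P^{k\tau+j}=(1-2^{-k})\nu+2^{-k}\alpha R^kP^j$. It follows that

$$\sum_{t\ge1}\big|\mathbb E[D_t^2]-\varsigma^2\big|\le2\kappa\tau\varsigma^2,\qquad \mathbb E[D_t^2]\ge\varsigma^2/2\quad\text{for }t>\tau.$$

Let $w=(\gamma^t)_{t=1}^T$, and let $w^\circ$ be $w$ minus its mean. Then $|w|^2=\Gamma$ and $|w^\circ|^2=\psi\Gamma$. All entries are at most one in absolute value, and $\tau\le\omega^3\Gamma$. Therefore

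$$\big|\,\|M(w^\circ)\|^2-\psi\|M\|^2\big|\le4\kappa\omega\varsigma^2\Gamma,\qquad \|M\|^2\ge\varsigma^2\Gamma/4.$$

The unweighted sum $\sum_tD_t$ is a function of the type. So (3) gives $\theta^\top B_u\theta=\|M(w^\circ)\|^2-\|\Pi M(w^\circ)\|^2$, and it suffices to prove

$$\|\Pi M(w^\circ)\|^2\le C\kappa\omega\varsigma^2\Gamma. \tag{5}$$

**Step 2: blocks.** Put $L=\lceil\tau/\omega\rceil$ and $K=\lfloor T/L\rfloor$. Then $L\le2\tau/\omega\le2\omega^2\Gamma$. For $0\le b<K$, block $b$ is the path from time $bL$ to time $(b+1)L$. Its first $\tau$ transitions and its last $\tau$ transitions are its two *gaps*, and the rest is its *core*. Let $Y_b$ be the sum of the $D_t$ over the core, and write $Y(y)=\sum_by_bY_b$.

Put $z_b=\gamma^{bL}$, with mean $\bar z$ over $0\le b<K$. Let $x=z-\bar z$ and $K_0=|z|^2\le K$. Monotonicity gives $|LK_0-\Gamma|\le L$. Together with $K\ge T/(2L)$ and the definition of $\omega$, this yields

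$$\frac\Gamma2\le LK_0\le2\Gamma,\qquad K_0\ge\frac1{4\omega^2},\qquad K_0K\ge\frac N{16\omega^2}. \tag{6}$$

Let $w'$ equal $z_b$ on the transitions of block $b$, and $\bar z$ after time $KL$. Its mean is $\bar z$, and $|w-w'|^2\le\sum_t|w_t-w'_t|\le2L$. Centring is a contraction, so $|w^\circ-(w'-\bar z)|^2\le2L$. The squared norm of $w'-\bar z$ on the gaps is at most $2\tau K_0\le4\omega\Gamma$. By (4),

$$\|M(w^\circ)-Y(x)\|^2\le C\kappa\omega\varsigma^2\Gamma. \tag{7}$$

**Step 3: independent labels.** We use the splitting construction of [16]. Independently given the path, *mark* a gap that leads from $s$ to $s'$ with probability $\nu(s')/(2P^\tau(s,s'))$. For $1\le b<K$, define the label $\xi_b=S_{bL}$ if both gaps adjacent to time $bL$ are marked, and $\xi_b=*$ otherwise.

Suppose that a core ends in $s$. The probability that the next label is $\xi$ and the next core starts in $s'$ equals

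$$\frac{\nu(\xi)}4\,\nu(s')\quad\text{if }\xi\ne*,\qquad \frac34\cdot\frac{4P^{2\tau}(s,s')-\nu(s')}3\quad\text{if }\xi=*.$$

In each case this is a constant times a stochastic kernel that preserves $\nu$. So the labels are i.i.d., with $\mathbb P(\xi_b=s)=\nu(s)/4$. Given all the labels, each core evolves according to $P$ from a law bounded by $\kappa\nu$, and the $D_t$ in the cores remain martingale differences. For every random vector $y$ that is a function of the labels, we obtain

$$\|Y(y)\|^2\le\kappa\varsigma^2L\;\mathbb E|y|^2. \tag{8}$$

**Step 4: exchanges.** Define $\chi_{ab}=16/\nu(\xi_a)$ if $\xi_a=\xi_b\ne*$, and $\chi_{ab}=0$ otherwise. For $q=(i,j,k,l)$ with $1\le i<j<k<l<K$, let $W_q=\chi_{ik}\chi_{jl}$. Then $\mathbb EW_q=1$.

When $W_q>0$, we can rearrange the blocks, together with their marks, in the order

$$[0,i),\quad[k,l),\quad[j,k),\quad[i,j),\quad[l,K),$$

leaving the path after time $KL$ unchanged. The result is a marked path with the same type and the same probability. Let $\pi_q(b)$ be the new position of block $b$, and put $q'=(i,\ i+l-k,\ i+l-j,\ l)$.

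The rearrangement is a bijection from $\{W_q>0\}$ to $\{W_{q'}>0\}$, whose inverse is the rearrangement for $q'$. The value of $W_{q'}$ after it equals the value of $W_q$ before it. Testing against functions of the type gives

$$\Pi\big(W_{q'}Y(x)\big)=\Pi\big(W_q\,Y(x\circ\pi_q)\big). \tag{9}$$

We average over $q$ as follows. Let $n_1=\lceil\omega K_0\rceil$ and $n_2=\lceil\omega K\rceil$. By (6), $n_1\le2\omega K_0$ and $n_1\le n_2\le2\omega K$. Draw $i$ uniformly in $\{1,\dots,n_1\}$, and draw $K-l$ and $g$ uniformly in $\{1,\dots,n_2\}$, all independently. Then draw $j$ uniformly in $\{i+1,\dots,l-g-1\}$ and set $k=j+g$. The number $J$ of choices for $j$ is at least $(1-7\omega)K$.

Given $(i,l,g)$, this law is invariant under $q\mapsto q'$. Write $\langle\cdot\rangle$ for the average over $q$. Averaging (9) shows that $\Pi Y(x)=\Pi Y(y)$, where

$$y=\langle x\circ\pi_q\rangle+\big\langle(W_q-1)(x\circ\pi_q-x)\big\rangle.$$

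The first term is deterministic and the second is centred. Also $|x\circ\pi_q-x|^2\le4K_0$. With $\tilde q$ an independent copy of $q$,

$$\mathbb E|y|^2\le\big|\langle x\circ\pi_q\rangle\big|^2+4K_0\,\big\langle\big\langle\,|\operatorname{Cov}(W_q,W_{\tilde q})|\,\big\rangle\big\rangle. \tag{10}$$

**Step 5: the first term of (10).** By convexity, we may fix $(i,l,g)$. Let $Q(b,b')$ be the probability over $j$ that $\pi_q(b)=b'$. This matrix is doubly stochastic, so $|Qx|^2=|Qz|^2-K\bar z^2$.

Outside $[i,l)$, the matrix $Q$ is the identity. Since $z$ is decreasing and bounded by one, those coordinates contribute at most $n_1+n_2K_0/K\le4\omega K_0$ to $|Qz|^2$.

On $[i,l)$, write $Q=Q_1+Q_2$, where $Q_2$ collects the cases $b\in[j,k)$. The invariance under $q\mapsto q'$ makes $Q_2$ symmetric. Its entries are nonnegative and its row sums are at most $g/J\le3\omega$. So its operator norm is at most $3\omega$.

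In the remaining cases, either $b\ge k$ and $\pi_q(b)=b-k+i<b$, or $b<j$ and $\pi_q(b)=b+l-j>b$. The pair $(b,\pi_q(b))$ then determines $j$, so every entry of $Q_1$ is at most $1/J$. Hence $0\le(Q_1z)_b\le\bar z/(1-7\omega)$. Using $K\bar z^2\le K_0$,

$$|Qx|^2\le4\omega K_0+\Big(\frac{\sqrt K\,\bar z}{1-7\omega}+3\omega\sqrt{K_0}\Big)^2-K\bar z^2\le C\omega K_0.$$

**Step 6: the second term of (10).** The covariance vanishes when $q$ and $\tilde q$ share no index. In general, consider the multigraph with edges $ik$, $jl$, $\tilde i\tilde k$ and $\tilde j\tilde l$. A component with $f$ edges and $f'$ vertices contributes to $\mathbb E[W_qW_{\tilde q}]$ the factor

$$16^f\,4^{-f'}\sum_s\nu(s)^{f'-f}.$$

The graph is a union of two matchings, so its components are paths and even cycles. A path contributes $4^{f-1}$, and a double edge contributes at most $16N$. A cycle of length four cannot occur, because equal index sets force $q=\tilde q$. Thus $|\operatorname{Cov}(W_q,W_{\tilde q})|\le256N^r$, where $r$ is the number of double edges.

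Each coordinate of $\tilde q$ takes a given value with probability at most $1/n_1$. Each of its two edges equals a given pair with probability at most $2/(n_1K)$. Finally, $r=2$ means $\tilde q=q$, which has probability at most $2/(n_1n_2^2K)$. The averaged covariance is therefore at most

$$256\left(\frac{16}{n_1}+\frac{8N}{n_1K}+\frac{2N^2}{n_1n_2^2K}\right)\le C\left(\frac1{\omega K_0}+\frac N{\omega K_0K}+\frac{N^2}{\omega^3(K_0K)^2}\right)\le C\omega,$$

by $K_0\le K$ and (6).

We conclude that $\mathbb E|y|^2\le C\omega K_0$. By (8) and (6), $\|\Pi Y(x)\|^2\le\|Y(y)\|^2\le C\kappa\omega\varsigma^2\Gamma$. Together with (7), this proves (5). □

### E. BELOW THE THRESHOLD

Write $F_\ell=\sum_{t=0}^\ell\gamma^t\phi(S_t)$ and $F=F_T$. With $\lambda=1-1/\tau$, we have $\mathbb E[\phi(S_t)\phi(S_{t'})]=\lambda^{|t-t'|}\ge0$. So $\|F_\ell\|^2\le A$ for all $\ell\le T$.

Let $k=\lceil3\Gamma\rceil$ and $\ell=\min\{T,\ k\lceil\ln(1/\Lambda)\rceil\}$, so that $\ell\le8\Gamma\ln(1/\Lambda)$. If $\ell<T$, then $k\gamma^{2k}\le\Gamma$, and hence $\gamma^{2\ell}\le\Lambda$. By stationarity, in either case

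$$\|F-F_\ell\|^2\le\Lambda A. \tag{11}$$

Count time $0$ as a redraw. For $a\le\ell$ and $a<b\le T$, let $E_{ab}$ be the event that redraws occur at $a$ and $b$ and produce the same state. Let $G$ be the event that no $E_{ab}$ occurs. Then

$$\mathbb P(G^c)\le\sum_{a,b}\mathbb P(E_{ab})\le\frac{(\tau+\ell)T}{N\tau^2}\le p.$$

Given the redraw times, $F_\ell$ is a sum of independent signs with nonnegative weights. Tying two signs together at most doubles its second moment. Adding redraw times splits weights, which can only lower that moment. Thus $\mathbb E[F_\ell^2\mid E_{ab}]\le2A$, and

$$\|F_\ell1_{G^c}\|^2\le2pA. \tag{12}$$

*Proof of (i).* On $G$, each state among $S_0,\dots,S_\ell$ occupies a single run of the trajectory. Any trajectory of the same type must use all the self-transitions of such a state before taking its only exit. So the type determines $S_0,\dots,S_\ell$.

Let $G'\supseteq G$ be the event that the type determines this prefix. Then $F_\ell1_{G'}$ is a function of the type. By (11) and (12),

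$$B_u\le\|F-F_\ell1_{G'}\|^2\le2\Lambda A+4pA\le5pA.$$

Since $P\phi=\lambda\phi$, direct calculation gives

$$\Sigma_u=\Gamma\,\frac{1-\lambda^2}{(1-\gamma\lambda)^2},\qquad A\le(1+\Gamma)\,\frac{1+\gamma\lambda}{1-\gamma\lambda}.$$

Using $1-\lambda^2\ge1/\tau$ and $1-\gamma^2\le1/\Gamma$, we get $A/\Sigma_u\le(1+1/\Gamma)(1+\tau/\Gamma)\le4$. □

*Proof of (ii).* The lazy user now draws i.i.d. uniform states. Densities and norms are taken with respect to such a trajectory and an independent uniform sign $v$. The first instance has density $f_1=1+\epsilon Fv$.

Put $x=\min\{\sqrt{2A\ln(1/p)},\ \sum_{t=0}^T\gamma^t\}$ and $\beta=\epsilon x\le1/2$. Let $\hat F$ be $F_\ell$ clipped to $[-x,x]$. Integrating Hoeffding's bound $\mathbb P(|F_\ell|>t)\le2e^{-t^2/(2A)}$ gives $\|F_\ell-\hat F\|^2\le4pA$.

In the second instance, with probability $1-\beta$ the user is the lazy user with offset zero. Otherwise the user is indexed by a uniformly drawn sequence $y=(y_0,\dots,y_\ell)$ of distinct states. This user follows $y$ deterministically and then moves uniformly among the other states, which defines a time-homogeneous Markov chain. Its offset is $c(y)=\mathbb P(G)\hat F(y)/x\in[-1,1]$. Scores are signs with mean $c(U)$.

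Averaged over $y$, the trajectory of such a user is uniform on $G$. The density of the second instance is therefore

$$f_0=1-\beta+\frac{\beta1_G}{\mathbb P(G)}+\epsilon1_G\hat Fv\ \ge\ \frac12.$$

By (11), (12) and the clipping bound, $\|F-1_G\hat F\|^2\le(1+\sqrt2+2)^2pA\le20pA$. Since $p<1/e$,

$$\mathrm{KL}(f_1\|f_0)\le2\|f_1-f_0\|^2\le2\beta^2\frac p{1-p}+40\epsilon^2pA\le48\,\epsilon^2A\,p\ln(1/p).$$

If $n$ is below the stated bound, Pinsker's inequality shows that the two samples are within total variation $1/2$. The two error probabilities of any test then sum to at least $1/2$. □
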